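# A Shorter Proof of Breiman's Strength–Correlation Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Breiman (2001) showed that a random forest with strength $s>0$ and weighted mean correlation $\bar\rho$ has generalization error at most $\bar\rho(1-s^2)/s^2$. The mean correlation is a ratio. We prove the theorem by bounding its numerator from below and its denominator from above, in one line each. The numerator estimate is Breiman's. For the denominator, one inner product of two vectors in the unit disc replaces the two applications of Jensen's inequality in the original proof. The argument covers any finite number of classes and any distribution of the random vectors, and it allows tied votes to be counted as errors.

**Keywords:** classification, ensemble, margin, correlation

## 1. The strength–correlation bound

### 1.1. Introduction

A vote among randomized trees is accurate when the trees are reasonably good and tend to make their mistakes in different places. Breiman (2001, Theorem 2.3), building on Amit and Geman (1997), made this precise. If the strength $s$ is positive, the error $PE^*$ of the infinite forest satisfies

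$$PE^*\le \bar\rho\,(1-s^2)/s^2 .$$

His proof starts with Chebyshev's inequality and expresses the variance of the margin through two independent trees. It then returns to a single tree, introduces the average variance of that tree, and applies Jensen's inequality once to the standard deviations and once to the means.

Later work has refined the probability estimate. Lacasse et al. (2007) use Cantelli's inequality to obtain the C-bound, which is developed further in Germain et al. (2015). Laviolette et al. (2015) give multiclass versions. These bounds are stated in moments of the margin, so the passage to $\bar\rho$ still has to be made. Prenger et al. (2010) carry strength and correlation over to class-specific errors. I know of no proof of the displayed inequality simpler than Breiman's, and I use his for comparison.

The simplification here comes from keeping both trees to the end. The mean and standard deviation of a tree's raw margin form a point in the unit disc. Two such points have inner product at most one, and the average of this inequality is exactly the estimate needed. A closely related inequality is familiar from the study of agreement between raters (Cohen, 1960; Lin, 1989; see Section 4).

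**Definition 1.1.** Fix a training set and a finite set of at least two classes. A *forest* is a sequence of classifiers $h(\cdot,\Theta_1),h(\cdot,\Theta_2),\dots$, where $h$ is jointly measurable and the $\Theta_k$ are independent copies of a random vector $\Theta$. The test example $Z=(\mathbf X,Y)$ is independent of the random vectors.

We call the classifiers trees, but use no property of trees.

### 1.2. Outline of paper

Section 2 defines the quantities involved and proves the bound. The whole argument is in displays (2) and (3). Section 3 examines what these two estimates lose. Section 4 compares the proof with the original. Appendix I relates the infinite forest to finite ones and is not needed for the bound.

## 2. Bounding the error of a forest

### 2.1. The limiting forest

For $z=(\mathbf x,y)$, let $q_j(\mathbf x)=P_\Theta(h(\mathbf x,\Theta)=j)$. The *margin* of the infinite forest is

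$$mr(z)=q_y(\mathbf x)-\max_{j\ne y}q_j(\mathbf x).$$

Write

$$PE^*=P_Z(mr<0),\qquad PE^+=P_Z(mr\le 0).$$

The first is Breiman's generalization error. The second also counts ties as errors, so $PE^*\le PE^+$.

Let $mg_K$ be the margin formed from the vote proportions of the first $K$ trees. The following is Breiman's convergence theorem, with an allowance for ties.

**Theorem 2.1.** *For almost every sequence $\Theta_1,\Theta_2,\dots$,*

$$PE^*\le\liminf_K P_Z(mg_K<0)\le\limsup_K P_Z(mg_K\le0)\le PE^+ .$$

*In particular, if $P_Z(mr=0)=0$, the error of the finite forest converges almost surely to $PE^*$.*

**Proof:** see Appendix I. □

### 2.2. Strength and correlation

Let $\hat\jmath(z)$ be a class $j\neq y$ with the largest $q_j(\mathbf x)$, taking the first if there are several.

**Definition 2.2.** The *raw margin* of a tree is

$$r=r(\Theta,Z)=I(h(\mathbf X,\Theta)=Y)-I(h(\mathbf X,\Theta)=\hat\jmath(Z)).$$

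Let $m$ and $\sigma$ be its mean and standard deviation over $Z$, with $\Theta$ held fixed. Primes denote the same quantities for an independent copy $\Theta'$. The *strength* and *mean correlation* are

$$s=E_Z\,mr,\qquad \bar\rho=\frac ND,\quad\text{where}\quad N=E_{\Theta,\Theta'}\operatorname{cov}_Z(r,r'),\quad D=E_{\Theta,\Theta'}\,\sigma\sigma' .$$

These are Breiman's definitions: $\bar\rho$ averages the correlation of $r$ and $r'$ with weights $\sigma\sigma'$, and it is defined when $D>0$. All variables are bounded, so expectations can be taken in any order. Directly from the definitions,

$$|r|\le1,\qquad E_\Theta\, r=mr,\qquad E_\Theta\, m=s. \tag{1}$$

Assume $s>0$.

*The numerator.* For fixed $Z$, the variables $r-m$ and $r'-m'$ are independent, each with mean $mr-s$. This mean is at most $-s$ wherever $mr\le0$. So

$$N=E_ZE_{\Theta,\Theta'}\big[(r-m)(r'-m')\big]=E_Z(mr-s)^2\ \ge\ s^2PE^+. \tag{2}$$

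*The denominator.* Since $m^2+\sigma^2=E_Z\,r^2\le1$, the vectors $(m,\sigma)$ and $(m',\sigma')$ lie in the unit disc. Their inner product $mm'+\sigma\sigma'$ is therefore at most one. So

$$D=E_{\Theta,\Theta'}\,\sigma\sigma'\ \le\ E_{\Theta,\Theta'}(1-mm')=1-s^2. \tag{3}$$

Dividing (2) by (3) gives $\bar\rho\ge s^2PE^+/(1-s^2)$, which proves:

**Theorem 2.3.** *If $s>0$ and $\bar\rho$ is defined, then*

$$PE^*\le PE^+\le\bar\rho\,(1-s^2)/s^2 .$$

If $s>0$ and $\bar\rho$ is undefined, there is no error to bound. In that case $\sigma\sigma'=0$ almost surely, so $N=0$, and (2) gives $PE^+=0$.

## 3. What the two estimates lose

This section is not part of the proof. Assume $s>0$ and $D>0$, and write $B=\bar\rho(1-s^2)/s^2$.

### 3.1. The loss in each estimate

Expanding the squared distance between the two points of the disc gives the exact loss in (3):

$$1-s^2-D=E_{\Theta,Z}(1-r^2)+\tfrac12E_{\Theta,\Theta'}\big[(m-m')^2+(\sigma-\sigma')^2\big]. \tag{4}$$

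Thus (3) is an equality exactly when $r=\pm1$ and $m=s$ almost surely. With two classes, this says that almost all trees have the same error rate.

The estimate (2) can be improved by Cantelli's argument, as in the C-bound. For $\lambda\ge0$ we have $I(mr\le0)\le(1-\lambda\,mr)^2$, and so

$$PE^+\le(1-\lambda s)^2+\lambda^2N .$$

Taking $\lambda=s/(s^2+N)$ makes the right side $N/(s^2+N)$. By (3), $N=\bar\rho D\le s^2B$. Hence $PE^+\le B/(1+B)$.

### 3.2. An example

Both estimates can be nearly exact at once. Fix $s\in(0,1)$ and $p\in(0,1-s)$. Take $\varepsilon\in(0,1)$ small enough that

$$a_0=\frac{s+p\varepsilon}{1-p}\le1,$$

and put $a_1=-\varepsilon$. Let $\mathbf X=(H,U)$, where $H$ is Bernoulli$(p)$ and $U$ is independent of $H$ and uniform on $[0,1)$. There are two classes, and $Y=1$. With $\Theta$ uniform on $[0,1)$, a tree votes for class 1 exactly when

$$(U+\Theta)\bmod 1<(1+a_H)/2 .$$

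Then $mr=a_H$, and every tree has $m=s$ and $\sigma^2=1-s^2$. It follows that

$$PE^*=p,\qquad D=1-s^2,\qquad N=\frac{p(s+\varepsilon)^2}{1-p},\qquad \frac{PE^*}{B}=\frac{1-p}{(1+\varepsilon/s)^2}.$$

The last ratio tends to one as $p,\varepsilon\to0$. So for each $s\in(0,1)$, no constant factor smaller than one can be inserted in Theorem 2.3.

## 4. Remarks and conclusions

Display (2) is Chebyshev's inequality together with Breiman's two-tree identity, written out in full. The difference lies in the denominator. In the present notation, his route is

$$D=(E_\Theta\sigma)^2\le E_\Theta\sigma^2=E_{\Theta,Z}\,r^2-E_\Theta m^2\le E_{\Theta,Z}\,r^2-s^2\le1-s^2 .$$

This repairs a misprint in his equation (8), where the square stands outside the expectation over $Z$. The chain passes through the auxiliary quantities $E_\Theta\sigma^2$ and $E_\Theta m^2$ and makes two separate convexity estimates.

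Display (3) needs neither auxiliary quantity. It makes one comparison, between two fixed trees, and averages it over the same pair that defines $\bar\rho$. Identity (4) shows why one comparison is enough: the two Jensen gaps are the two coordinates of a single squared distance. The original proof is already short, so the saving is modest, and it is confined to this half of the argument.

The comparison itself is not new. With two classes, Cohen's (1960) kappa for the correctness indicators of two trees is $\operatorname{cov}_Z(r,r')/(1-mm')$. The inequality $\sigma\sigma'\le1-mm'$ then gives the known fact that kappa is no larger in absolute value than the correlation, when both are defined. Lin (1989) makes the corresponding comparison for his concordance coefficient. The contribution here is its use to prove Breiman's bound. I have not seen this done, although a step so elementary may have been noticed before.

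## Appendix I: Almost sure convergence

**Proof of Theorem 2.1:** The argument is standard. Fix $z$. The strong law, applied to each of the finitely many classes, gives $mg_K(z)\to mr(z)$ almost surely. By Fubini's theorem, for almost every sequence $\Theta_1,\Theta_2,\dots$ this convergence holds at almost every $z$. At each such $z$,

$$I(mr<0)\le\liminf_K I(mg_K<0),\qquad I(mr>0)\le\liminf_K I(mg_K>0).$$

Integrate both inequalities over $Z$ using Fatou's lemma, and take complements in the second. □

Breiman's Theorem 1.2 makes no allowance for ties, but one is needed. Let $\mathbf X$ be constant, let $Y$ be uniform on two classes, and let each tree choose its class by a fair coin. Then $mr\equiv0$ and $PE^*=0$, while $P_Z(mg_K<0)=1/2$ for every odd $K$.

Because Theorem 2.3 bounds $PE^+$, under its hypotheses the upper limit of the finite-forest error is almost surely at most $\bar\rho(1-s^2)/s^2$, however ties are broken.
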